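\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Span}{\operatorname{span}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Asynchronous Average Consensus over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact averaging by agents that store one element of a finite field and do not control the order in which they interact. An update is an atomic linear operation on a small group of agents, and an adversary schedules the updates, subject only to using each of them infinitely often. For every connected undirected graph with $n$ agents and diameter $D$, and every prime $p$ not dividing $n$, we give explicit updates that reach the exact average over $\F_p$ within $2D+1$ rounds of any such schedule. Each update involves at most four agents, at most ten hops apart. For updates of bounded range this time is optimal up to a constant factor. We also determine the least possible group size for all $n\ge3$: it is three if $p=2$ or $p>n$, and four otherwise. The construction works over the real numbers too. A variant gives a time-invariant average consensus network on the cube of every connected graph. Finally, we compare these protocols with randomized pairwise gossip.
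\end{abstract}

\section{Introduction}

Two properties are often asked of a distributed averaging algorithm. It should tolerate an unpredictable order of interactions, as gossip algorithms do \cite{BGPS}. It should also return the exact answer after finitely many steps. The standard linear algorithms with one variable per agent offer only one of the two. Gossip converges asymptotically, while finite-time methods prescribe which agents interact at each step.

Over a finite field, asymptotic convergence is not available as a compromise. Pasqualetti, Borra, and Bullo \cite{PBB} introduced consensus over $\F_p$ for agents with finite memory, and observed that every convergent iteration terminates. They characterized the synchronous networks that compute the average. Their general design method solves a system of polynomial equations, and they asked for distributed design algorithms and for gossip and asynchronous protocols. An asynchronous protocol over $\F_p$ has to produce exact cancellations whatever the order of its updates. We show that such protocols exist on every connected undirected graph whenever the average is defined, and we determine how many agents must take part in an update.

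\medskip\noindent\textbf{Related work}
Finite-field consensus has been extended to leader-following agents \cite{XH}, to switching topologies and delays \cite{LCSL}, and to general linear agents \cite{HLA}. The last work generates consensus matrices by similarity transformations, and still identifies network design as the main difficulty. Our setting differs from arbitrary switching, where each matrix must achieve consensus on its own. Here each matrix leaves all but a few agents unchanged.

Over the real numbers, a prescribed sequence of local matrices computes the exact average on every connected undirected graph \cite{Ko,HJOV,HSJ}. Pairwise averaging with weight $1/2$ terminates for some schedule on the complete graph if and only if $n$ is a power of two \cite{SLJJ}, and larger groups are treated in \cite{LLAS}. In these constructions the designer chooses the schedule. Other exact methods store past values or use an additional register \cite{SH}. Quantized gossip \cite{KBS} terminates under random schedules, but it is nonlinear and reaches agreement only up to one unit. To our knowledge, no earlier linear protocol with one variable per agent and groups of bounded size reaches the exact average in finite time for all fair schedules and arbitrarily large networks, over either finite or real fields.

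We borrow three ideas. Collecting information along a tree and sending the result back is the gather-and-distribute scheme described in \cite{Ko,HJOV}. Separating an estimate from a surplus is the idea of Cai and Ishii \cite{CI}, who use two variables per agent. To bound the group size we use Sekanina's ordering of a tree \cite{Sek}. The new ingredient is an encoding of the surplus in the states themselves, under which a change of estimate creates no surplus.

\medskip\noindent\textbf{Contributions}
This paper makes four contributions. Throughout, the graph is connected and undirected, updates are atomic and may depend on the graph, and $n$ is invertible in the field.

First, we characterize the linear protocols that compute the average under every fair schedule, and we reduce them to a triangular normal form (Theorems \ref{thm:flag} and \ref{thm:triangular}).

Second, we construct such protocols for every graph and field (Theorem \ref{thm:main}). Groups of four agents within ten hops of each other suffice for convergence in $2D+1$ rounds. Three hops suffice if the group size may grow with the degree. No equations have to be solved, because the weights are obtained by counting agents.

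Third, we find the exact minimum group size over every prime field (Theorem \ref{thm:size}). For $n\ge3$, pairs never suffice. Triples suffice if and only if $p=2$ or $p>n$. The impossibility results hold even on the complete graph.

Fourth, we derive consequences for the usual models. The cube of every graph carries an explicit average consensus network in the sense of \cite{PBB}. With Poisson clocks, the four-agent protocol terminates in time $O(D+\log n)$ with high probability. For comparison, randomized pairwise gossip can terminate in polynomial expected time on graphs of bounded degree when $p>n$, but needs exponential time on a star if pure swaps are excluded.

\medskip\noindent\textbf{Paper organization}
Section \ref{sec:notation} fixes notation, and Section \ref{sec:model} defines the model. Section \ref{sec:analysis} characterizes convergence. Section \ref{sec:design} contains the construction and the minimum group size. Section \ref{sec:applications} treats synchronous networks and randomized gossip, and Section \ref{sec:conclusion} lists open questions. The lower bound for triples is proved in the Appendix.

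\section{Notation and Preliminary Concepts}\label{sec:notation}

Let $\G$ be a connected undirected graph on the agents $\{1,\dots,n\}$, with $n\ge2$, diameter $D$, and maximum degree $\Delta$. The \emph{cube} of $\G$ joins any two agents at distance at most three. Let $\F$ be a field in which $n\ne0$. The case of main interest is $\F=\F_p$, with $p$ a prime not dividing $n$.

We write $x[i]$ for the $i$-th entry of a vector $x$, $e_i$ for the $i$-th canonical vector, and $\one$ for the vector of ones. The \emph{support} of $x$ is the set of agents at which it is nonzero. For a set $C$ of agents, $x|_C$ agrees with $x$ on $C$ and vanishes elsewhere. For a subspace $X$ we set $X|_C=\{x|_C:x\in X\}$, and $\F^C$ denotes the vectors supported in $C$. Orthogonality refers to the form $x^\tp y$. Define
\[
\Z=\{x\in\F^n:\one^\tp x=0\},\qquad J=n^{-1}\one\one^\tp .
\]
Then $\F^n=\Z\oplus\Span\{\one\}$, and every entry of $Jx$ is the average of $x$. A matrix $A$ is \emph{doubly stochastic} if $A\one=\one$ and $\one^\tp A=\one^\tp$. No sign condition is imposed when $\F=\mathbb R$.

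We use the following classical fact, whose short proof supplies the explicit ordering.

\begin{lemma}[\textbf{Ordering of a tree} \cite{Sek}]\label{lem:order}
The vertices of a rooted tree can be listed, starting with the root, so that consecutive vertices are at distance at most three.
\end{lemma}

\begin{proof}
Define the list of a vertex $i$ by concatenating the lists of its children, and placing $i$ first if its depth is even and last if its depth is odd. By induction, the other end of this list is $i$ or a child of $i$. Thus $i$ is within distance two of its neighbor in its own list. Where the lists of two siblings meet, one vertex is one of the siblings, and the other is the second sibling or one of its children. These are within distance three.
\end{proof}

\section{Models of Asynchronous Averaging}\label{sec:model}

An \emph{update} with \emph{group} $S$ is a matrix $A\in\F^{n\times n}$ such that $A-I$ vanishes outside $S\times S$. Only the agents in $S$ are read or modified. A \emph{protocol} is a finite family of updates $A_1,\dots,A_m$. Its \emph{size} is the largest cardinality of a group, and its \emph{range} is the largest distance in $\G$ between two members of a group. Agents that only relay messages are not counted in the size.

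A \emph{schedule} is a sequence of indices $i_0,i_1,\dots$, and it generates the iteration
\begin{equation}\label{eq:iteration}
x(t+1)=A_{i_t}x(t).
\end{equation}
Between updates an agent retains its state and nothing else. In particular, it has no counter or flag. A schedule is \emph{fair} if every index occurs infinitely often. A fair schedule is divided into consecutive \emph{rounds}, each ending as soon as every update has occurred in it.

A protocol achieves \textbf{asynchronous averaging} if, for every fair schedule and every $x(0)$, we have $x(t)=Jx(0)$ for all sufficiently large $t$.

Every update $A$ of such a protocol is doubly stochastic. Indeed, placing $A$ in front of a fair schedule shows that $JA=J$. Moreover, the trajectory from $\one$ is eventually constant at $\one$ while $A$ continues to occur, so $A\one=\one$. We therefore consider only doubly stochastic updates. A protocol with a single update is a synchronous network in the sense of \cite{PBB}.

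\begin{lemma}[\textbf{Minimum number of rounds}]\label{lem:rounds}
A protocol of range $\rho$ that achieves asynchronous averaging needs at least $D/\rho$ rounds for some fair schedule and initial state.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be at distance $D$, and let $x(0)=e_a$. In every round, apply the updates in order of decreasing distance between their group and $a$. Suppose that a round starts with the state supported within distance $k$ of $a$. The groups farther than $k$ come first and have no effect. All the others lie within distance $k+\rho$ of $a$. Hence the radius of the support grows by at most $\rho$ per round, while the limit $Je_a$ is nonzero at $b$.
\end{proof}

\section{Analysis of Asynchronous Protocols}\label{sec:analysis}

A single doubly stochastic matrix computes the average if and only if it is nilpotent on $\Z$ \cite[Theorem 6.1]{PBB}. The next result extends this condition to protocols. Its proof is an invariant-subspace argument of the kind used for simultaneous triangularization \cite{RR}.

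\begin{theorem}[\textbf{Invariant subspaces of an averaging protocol}]\label{thm:flag}
For a protocol with doubly stochastic updates, the following are equivalent:
\begin{enumerate}
\item the protocol achieves asynchronous averaging, and
\item there are subspaces $\Z=W_0\supset W_1\supset\dots\supset W_h=\{0\}$, invariant under all updates, such that for each $j\ge1$ some update maps $W_{j-1}$ into $W_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(ii) $\Rightarrow$ (i)} The error $x(t)-Jx(0)$ obeys \eqref{eq:iteration} and starts in $W_0$. From the end of round $j$ onward it lies in $W_j$.

\emph{(i) $\Rightarrow$ (ii)} Take a maximal chain of common invariant subspaces of $\Z$. Suppose that no update acts as zero on the quotient $Q=W_{j-1}/W_j$. By maximality, the images of any nonzero $q\in Q$ under products of updates, including the empty product, span $Q$. Hence for every update $A$ there is a product $B$ with $ABq\ne0$. Apply this observation repeatedly, letting $A$ cycle through the updates. We obtain a fair schedule and a trajectory that starts in $W_{j-1}$ and never enters $W_j$. Its average is zero, which contradicts (i).
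\end{proof}

A \emph{triangular system} consists of $n-1$ pairs $(u_i,v_i)$ of vectors in $\Z$ such that $v_i^\tp u_i=1$ and the following \emph{dependency graph} is acyclic: there is an arc $j\to i$ whenever $j\ne i$ and $v_i^\tp u_j\ne0$. The \emph{depth} of the system is the largest number of vertices on a directed path. The associated updates are $A_i=I-u_iv_i^\tp$. For these we also allow a set $I(t)$ of updates to occur simultaneously:
\begin{equation}\label{eq:simultaneous}
x(t+1)=x(t)-\sum_{i\in I(t)}u_i\,v_i^\tp x(t).
\end{equation}

\begin{theorem}[\textbf{Triangular normal form}]\label{thm:triangular}\leavevmode
\begin{enumerate}
\item The updates of a triangular system of depth $L$ achieve asynchronous averaging within $L$ rounds, also under \eqref{eq:simultaneous}.
\item If a protocol achieves asynchronous averaging, then there is a triangular system in which each pair $(u_i,v_i)$ is supported in the group of one of its updates.
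\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $y_i(t)=v_i^\tp x(t)$. Define $\tau_i$ recursively as the first time at which update $i$ occurs and which exceeds $\tau_j$ for all arcs $j\to i$. We claim that $y_i(t)=0$ for $t>\tau_i$. Assume this for the predecessors of $i$, and let $t\ge\tau_i$. Multiplying \eqref{eq:simultaneous} by $v_i^\tp$ gives $y_i(t+1)=0$ if $i\in I(t)$, and $y_i(t+1)=y_i(t)$ otherwise. The claim follows.

All the times $\tau_i$ fall in the first $L$ rounds. The matrix $[v_i^\tp u_j]$ is invertible, so the $v_i$ span $\Z$. After $L$ rounds the state is therefore a multiple of $\one$. It equals $Jx(0)$ because its sum is conserved.

(ii) Refine the chain of Theorem \ref{thm:flag} to a chain $\Z=W_0\supset\dots\supset W_{n-1}=\{0\}$ whose dimensions drop by one. The new subspaces need not be invariant, but for each $j$ some update $A$ still satisfies $AW_{j-1}\subseteq W_j$. Choose $x\in W_{j-1}\setminus W_j$ and a vector $y$ orthogonal to $W_j$ with $y^\tp x=1$. Set
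\[
u_j=(I-A)x,\qquad v_j=(I-A)^\tp y .
\]
Both vectors lie in $\Z$ and are supported in the group of $A$. We have $u_j\in x+W_j$, and $v_j^\tp w=y^\tp w$ for all $w\in W_{j-1}$. Hence $v_j^\tp u_j=1$, and $v_i^\tp u_j=0$ for $i<j$.
\end{proof}

\section{Design of Asynchronous Protocols}\label{sec:design}

By Theorem \ref{thm:triangular}, designing a protocol amounts to finding a triangular system of local vectors. We first construct such systems, and then determine how small their groups can be.

\subsection{Protocol design via subtree sizes}

\begin{theorem}[\textbf{Asynchronous averaging on every graph}]\label{thm:main}
Let $\G$ be a connected undirected graph with $n\ge2$ agents, and let $\F$ be a field in which $n\ne0$. Asynchronous averaging is achieved by triangular systems with each of the following sets of bounds:
\begin{enumerate}
\item size at most $4$, range at most $10$, and at most $2D+1$ rounds, the size being at most $3$ in characteristic two;
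\item size at most $\Delta+2$, range at most $3$, and at most $2D+1$ rounds;
\item size at most $3$, range at most $6$, and at most $n-1$ rounds, provided that the characteristic is zero or greater than $n$.
\end{enumerate}
\end{theorem}

\begin{example}[\textbf{Four agents on a path}]\label{ex:path}
Let $\G$ be the path $1,2,3,4$, and let $p$ be odd. The construction below yields
\[
\begin{array}{c|cc}
i & v_i^\tp & u_i^\tp\\ \hline
1 & (1,-1,0,0) & (1,0,-1,0)\\
2 & (0,1,0,-1) & (1,1,-2,0)\\
3 & (0,2,1,-3) & \tfrac14(0,0,1,-1)
\end{array}
\]
Since $v_1^\tp u_3=v_1^\tp u_2=v_3^\tp u_2=0$, all dependencies respect the order $1,3,2$. If the scheduler repeats the opposite order $2,3,1$, then the state $(4,0,0,0)$ evolves from round to round as
\[
(4,0,0,0)\to(0,0,4,0)\to(0,0,3,1)\to(1,1,1,1).
\]
\end{example}

Let $\T$ be any tree on the set of agents, not necessarily a subgraph of $\G$. Root it at a leaf $r$, and let $s$ be the only child of $r$. Call an agent \emph{even} or \emph{odd} according to its depth in $\T$. Let $n_i$ be the number of agents in the subtree of $i$, regarded as an element of $\F$. For $i\ne r$, with parent $i^+$, define
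\begin{equation}\label{eq:g}
g_i=e_i+\sum_{c\text{ child of }i}n_c\,e_c-n_i\,e_{i^+}.
\end{equation}

\begin{lemma}[\textbf{Orthogonality of the two classes}]\label{lem:g}
Each $g_i$ lies in $\Z$. If $i$ and $j$ have the same parity, then $g_i[j]$ equals $1$ for $j=i$ and $0$ otherwise. If $i,j\ne r$ have opposite parities, then $g_i^\tp g_j=0$.
\end{lemma}

\begin{proof}
The first claim is the identity $n_i=1+\sum_c n_c$. The second holds because the neighbors of $i$ have the other parity. For the third, the supports of $g_i$ and $g_j$ are disjoint unless $i$ and $j$ are adjacent. If $j$ is a child of $i$, then the supports can meet only at $i$ and $j$, and $g_i^\tp g_j=-n_j+n_j=0$.
\end{proof}

The state of an even agent serves as an estimate of the average. The quantity $g_i^\tp x$ at an odd agent serves as a surplus. Summing \eqref{eq:g} gives
\[
\sum_{i\text{ odd}}g_i^\tp x=\one^\tp x-n\,x[r],
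\]
so the root holds the average once all surpluses vanish. By Lemma \ref{lem:g}, an even agent $j\ne r$ can revise its estimate by moving the state along $g_j$, and this changes neither the sum nor any surplus. Gathering and distributing can therefore run at the same time.

To route both processes, choose for every $i\notin\{r,s\}$ a \emph{pointer} $\varphi(i)$ to an agent of the same parity. We require that iterating $\varphi$ leads every such agent to $r$ or $s$ within $H$ steps. Define
\begin{equation}\label{eq:design}
(u_i,v_i)=
\begin{cases}
(e_i-e_{\varphi(i)},\ g_i), & i\text{ odd},\ i\ne s,\\
(n^{-1}(e_s-e_r),\ g_s), & i=s,\\
(g_i,\ e_i-e_{\varphi(i)}), & i\text{ even},\ i\ne r.
\end{cases}
\end{equation}
Thus an odd agent passes its surplus along its pointer, agent $s$ turns its surplus into a correction at the root, and an even agent copies the estimate to which it points.

\begin{lemma}[\textbf{Protocol of a tree with pointers}]\label{lem:design}
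The pairs \eqref{eq:design} form a triangular system of depth at most $2H+1$. Its dependency graph has at most $n^4$ directed paths.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:g}, writing $\delta$ for the Kronecker symbol. Since $s$ is the only neighbor of $r$ and $n_s=n-1$,
\[
v_i^\tp u_j=
\begin{cases}
\delta_{ij}-\delta_{i,\varphi(j)}, & i,j\text{ odd},\ j\ne s,\\
\delta_{is}, & i\text{ odd},\ j=s,\\
0, & i\text{ odd},\ j\text{ even},\\
\delta_{ij}-\delta_{\varphi(i),j}, & i,j\text{ even}.
\end{cases}
\]
Hence $v_i^\tp u_i=1$. Arcs between odd agents follow the pointers, arcs between even agents run against the pointers, and no arc leads from an even agent to an odd one. The graph is therefore acyclic. A path consists of at most $H+1$ odd agents followed by at most $H$ even agents. The first part is determined by its first agent and its length, and the second by its last agent and its length.
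\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Fix an agent $r$ and a breadth-first spanning tree $\mathcal B$ of $\G$ rooted at $r$. List the agents by Lemma \ref{lem:order}, and let $\T$ be the path that joins consecutive agents of the list. Parity refers to $\T$.

For $i\notin\{r,s\}$, let $a$ be the ancestor four levels above $i$ in $\mathcal B$, or let $a=r$ if there is none. If $a$ has the parity of $i$, set $\varphi(i)=a$. Otherwise let $\varphi(i)$ be a neighbor of $a$ in $\T$. If $a=r$, then $\varphi(i)\in\{r,s\}$. If $a\ne r$, then $\varphi(i)$ is within distance three of $a$ in $\mathcal B$, so its depth in $\mathcal B$ is smaller than that of $i$. Lemma \ref{lem:design} thus applies with $H=D$.

Update $i$ involves only $i$, its neighbors in $\T$, and its pointer if it has one. These are at most four agents, at mutual distance at most $3+4+3$. In characteristic two, one of the coefficients $n_i$ and $n_i-1$ in \eqref{eq:g} vanishes, so at most three agents are involved.

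(ii) Let $\T$ be the tree $\mathcal B$, rooted instead at one of its leaves. Its depth is at most $2D$. Let $\varphi(i)$ be the grandparent of $i$, so that we may again take $H=D$. Update $i$ involves only $i$, its neighbors in $\T$, and its grandparent.

(iii) Use the path $\T$ from (i), and number the agents along it so that $r=n$. Then $n_i=i$, and $g_i=(i-1)e_{i-1}+e_i-i\,e_{i+1}$. For $i<n$ let $d_i=(e_i-e_{i+1})/(i+1)$, which is defined by the assumption on the characteristic. Take $(u_i,v_i)=(d_i,g_i)$ at the odd agents and $(u_i,v_i)=(g_i,d_i)$ at the even agents other than $r$. For agents of the same parity, $g_i^\tp d_j=\delta_{ij}-\delta_{i,j+2}$. The four products in the proof of Lemma \ref{lem:design} are therefore those of the pointers $\varphi(j)=j+2$, and the system is triangular. Its depth is at most $n-1$, and each update involves at most three consecutive agents of the list.

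In each case the bound on rounds follows from Theorem \ref{thm:triangular}(i).
\end{proof}

By Lemma \ref{lem:rounds}, the number of rounds in (i) and (ii) is optimal up to a constant factor among protocols of bounded range. If $\G$ has a Hamiltonian path, it can serve as $\T$ in (iii). Every update then involves one agent and at most two of its neighbors.

\begin{remark}[\textbf{Distributed design}]
Once a rooted spanning tree is available, one sweep from the leaves gives all subtree sizes, and one sweep from the root gives all positions in the list of Lemma \ref{lem:order}. These numbers determine the weights, and each pointer is chosen within a bounded distance. In (i) and (ii), only the update of agent $s$ performs a division.
\end{remark}

\subsection{Minimum group size}

The restriction on the characteristic in Theorem \ref{thm:main}(iii) comes from the denominators $2,\dots,n$. The next theorem shows that, over odd prime fields, no other design avoids it.

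\begin{theorem}[\textbf{Minimum group size}]\label{thm:size}
Let $\G$ be a connected undirected graph with $n\ge3$ agents, and let $p$ be a prime not dividing $n$. The least size of a protocol that achieves asynchronous averaging over $\F_p$ is
\[
\begin{cases}
3, & \text{if } p=2 \text{ or } p>n,\\
4, & \text{if } 2<p<n.
\end{cases}
\]
The lower bounds hold for protocols of any range, and they are attained with range at most $10$.
\end{theorem}

\begin{proof}
The upper bounds are in Theorem \ref{thm:main}. Suppose that a protocol of size at most two exists. Theorem \ref{thm:triangular}(ii) gives a triangular system in which $u_i$ and $v_i$ are nonzero multiples of the same difference $e_a-e_b$. Since $v_i^\tp u_i\ne0$, we have $p\ne2$. Two differences are then orthogonal only if their supports are disjoint. By acyclicity the $n-1$ supports are pairwise disjoint, so $2(n-1)\le n$, a contradiction. Size three is excluded for $2<p<n$ in the Appendix.
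\end{proof}

The argument for pairs is valid over every field, so the minimum size over $\mathbb R$ is three. On a path graph, a group of range two has at most three members. Hence the range in Theorem \ref{thm:main}(ii) cannot be reduced on paths when $2<p<n$.

\section{Application to Synchronous Networks and Randomized Gossip}\label{sec:applications}

As in \cite[Section 6.1]{PBB}, suppose that the initial values are integers in $\{0,\dots,M\}$ and that $p>nM$. Each agent then recovers the rational average from its final state, by multiplying by $n$ modulo $p$ and dividing the resulting integer by $n$. Our protocols also follow changing data without a restart. An agent adds each change of its input to its state, and the new average is reached within the stated number of rounds after the last change. We now consider two particular kinds of schedule.

\subsection{Synchronous networks}

\begin{corollary}[\textbf{Average consensus on cubes}]\label{cor:cube}
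Let $\G$ be a connected undirected graph, and let $p$ be a prime not dividing $n$. There is an explicit doubly stochastic matrix $A\in\F_p^{n\times n}$, whose nonzero off-diagonal entries lie on the cube of $\G$, such that $A^{2D+1}=J$.
\end{corollary}

\begin{proof}
Take the system of Theorem \ref{thm:main}(ii), and let $A=I-\sum_iu_iv_i^\tp$. This is \eqref{eq:simultaneous} with every update occurring at every step, so each step is a round.
\end{proof}

For comparison, the existence theorem \cite[Theorem 5.1]{PBB} assumes more than $(n^2+n)/2$ directed edges and does not prescribe the consensus value. Corollary \ref{cor:cube} gives the average, and uses $O(n)$ edges when $\Delta$ is bounded. It requires communication over three hops.

\subsection{Randomized gossip}

\begin{corollary}[\textbf{Poisson clocks}]\label{cor:poisson}
Let the updates of Theorem \ref{thm:main}(i) or (ii) be triggered by independent Poisson clocks of rate one. With probability at least $1-n^4\,2^{2D+1}\exp(-t/2)$, all agents hold the exact average from time $t$ onward.
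\end{corollary}

\begin{proof}
For a path in the dependency graph, consider the time needed for its updates to occur in order. Each $\tau_i$ in the proof of Theorem \ref{thm:triangular} is the largest of these times over the paths ending at $i$. The time of one path is a sum of at most $2D+1$ independent exponential variables $E$ of mean one. Since $\mathbb E[\exp(E/2)]=2$, it exceeds $t$ with probability at most $2^{2D+1}\exp(-t/2)$. There are at most $n^4$ paths by Lemma \ref{lem:design}.
\end{proof}

Theorem \ref{thm:size} does not rule out pairs when the schedule is random. A \emph{pairwise update} on an edge $\{a,b\}$ has the form $I-w(e_a-e_b)(e_a-e_b)^\tp$, with $w\ne0$. The weight $w=1$ swaps the two states. Let pairwise updates be drawn independently from a fixed distribution, and let $T$ be the number of steps until their product equals $J$.

\begin{theorem}[\textbf{Randomized pairwise gossip}]\label{thm:pairs}
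Let $n\ge3$.
\begin{enumerate}
\item If the characteristic is zero or greater than $n$, then some distribution satisfies $\mathbb E[T]\le108\,n^{5\Delta+1}$.
\item If some agent has $d$ neighbors of degree one, then every distribution without swaps satisfies $\Pr(T\le N)\le3(N+1)2^{-d}$ for all $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a spanning tree, and cut the edge joining a centroid to its largest branch. Each of the two parts retains at most a fraction $1-1/\Delta$ of the edges. Repeating this within the parts leaves only single vertices after $\lceil\Delta\ln n\rceil$ levels.

We trigger the edges by independent Poisson clocks. Let $t_h=108^h$. We claim that a tree decomposed in at most $h$ levels has weights and rates for which, with probability at least $3/4$, the product of the updates in an interval of length $t_h$ averages that tree. This is trivial for a single vertex.

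Otherwise, let the first cut leave parts with $n'$ and $n''$ agents, and equip them by induction for $h-1$ levels. Give the cut edge the weight $w=n'n''/(n'+n'')$ and the rate $1/(3t_{h-1})$. If the parts hold constant values $\alpha$ and $\beta$, then one update of this edge makes both of their averages equal to $(n'\alpha+n''\beta)/(n'+n'')$. An interval of length $3t_{h-1}$ therefore averages the tree if the cut edge fires exactly once, in the middle third, and both parts are averaged during both the first and the last third. This has probability at least $(3/4)^4\exp(-1)/3>0.0387$. Among $36$ consecutive such intervals, one succeeds with probability at least $1-(1-0.0387)^{36}>3/4$. One success suffices because all updates are doubly stochastic. This proves the claim.

The expected time is thus at most $4t_h/3$, and the total rate is at most $n/3$. Hence $\mathbb E[T]\le n\,108^h$ with $h=\lceil\Delta\ln n\rceil$, and $\ln108<5$.

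(ii) Let $c$ be the agent and call its $d$ neighbors of degree one leaves. Start with the value $1$ at the leaves, $-d$ at $c$, and $0$ elsewhere, so that the average is zero. Let $q_i$ be the probability that a step uses the edge of leaf $i$. Set $\sigma_i=1$ if leaf $i$ holds zero, and $\sigma_i=-1$ otherwise. For $\lambda>0$ define
\[
\psi(\sigma)=\int_0^\infty\exp(-\lambda z)\prod_{i=1}^d\frac{1+\sigma_i\exp(-2q_iz)}{2}\,dz .
\]
This function is nonnegative and nondecreasing in each $\sigma_i$. Let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed. Integration by parts gives
\[
\sum_iq_i\big(\psi(\sigma^i)-\psi(\sigma)\big)=\lambda\psi(\sigma)-\prod_i\frac{1+\sigma_i}{2}\le\lambda\psi(\sigma).
\]

If $x[c]=0$, an update of a leaf multiplies its state by $1-w\ne0$, so $\sigma$ does not change. If $x[c]\ne0$, an update of a leaf holding zero makes it nonzero. By monotonicity, any update of leaf $i$ then results in a value of $\psi$ at most $\psi(\sigma^i)$. In both cases the expectation of $\psi$ grows by a factor of at most $1+\lambda$ per step.

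Initially $\psi\le2^{-d}/\lambda$. At consensus $\psi\ge1/(1+\lambda)$, since the $i$-th factor is at least $\exp(-q_iz)$. Thus $\Pr(T\le N)\le(1+\lambda)^{N+1}2^{-d}/\lambda$. Take $\lambda=1/(N+1)$.
\end{proof}

On a star, pairwise gossip without swaps therefore needs $\Omega(2^n)$ updates in expectation. By Corollary \ref{cor:poisson}, groups of four need $O(n\log n)$ updates with high probability.

\section{Conclusion and Future Work}\label{sec:conclusion}

Exact linear averaging does not require a prescribed schedule or a second state variable. On every connected undirected graph, and over every field in which $n$ is invertible, local updates of four agents reach the average in $O(D)$ rounds of any fair schedule. Over prime fields, three agents suffice exactly when $p=2$ or $p>n$, and two never suffice for $n\ge3$.

Our updates are atomic and may span several hops. We do not settle which graphs carry a synchronous average consensus network using single hops only. It also remains to determine the best speed of protocols of size three when $p>n$, to remove the restriction on swaps in Theorem \ref{thm:pairs}(ii), and to design protocols that survive the permanent loss of some updates.

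\appendix
\section{Appendix: Lower Bound for Groups of Three}

We complete the proof of Theorem \ref{thm:size}. The idea is that triples force a chain of vectors like \eqref{eq:g}, whose coefficients increase by one at each agent. The chain ends when a coefficient vanishes modulo $p$, if not earlier, and we show that it must contain essentially all the agents. Such chains resemble the fans of matroid theory \cite{Oxley}, but we use no result from that theory.

Throughout, $\F=\F_p$ with $p$ odd. A vector is \emph{short} if it has zero sum and at most three nonzero entries. A subspace \emph{covers} an agent if one of its vectors is nonzero there. Given orthogonal subspaces $U$ and $V$, a nonempty set $C$ is \emph{closed} if
\[
U|_C\subseteq U,\qquad V|_C\subseteq V,\qquad \dim U|_C+\dim V|_C=|C| .
\]
In that case $U|_C$ and $V|_C$ are the orthogonal complements of each other in $\F^C$.

\begin{lemma}[\textbf{Forced chains}]\label{lem:chain}
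Let $U,V\subseteq\F^N$ be orthogonal subspaces, each covering every agent of the set $N$. Let $V$ be spanned by short vectors. Let $U$ be spanned by short vectors and one vector $f$ with exactly two nonzero entries. Then the support of $f$ lies in a closed set $C$ such that
\begin{enumerate}
\item if $\one^\tp f\ne0$, then $|C|\le p-1$, and
\item if $\one^\tp f=0$, then every nonzero vector of $V|_C$ has at least three nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
We number the agents as they join the chain. Scale $f$ to $f_1=e_1-\mu e_2$ with $\mu\in\{1,\dots,p-1\}$, and let $\mu_i=\mu+i-1$. Suppose that we have found a set $C=\{1,\dots,j+1\}$ and vectors $f_1$ and
\[
f_i=\mu_{i-1}e_{i-1}+e_i-\mu_ie_{i+1},\qquad 2\le i\le j,
\]
where $\mu_1,\dots,\mu_j\ne0$, and $f_i$ lies in $U$ for odd $i$ and in $V$ for even $i$. This holds for $j=1$.

Let $X=V$ if $j$ is odd and $X=U$ if $j$ is even. The vectors of $\F^C$ orthogonal to $f_j,f_{j-2},\dots$ form a space $K$ of dimension $\lfloor j/2\rfloor+1$. A basis of $K$ is
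\[
h=\mu_je_j+e_{j+1},\quad f_{j-1},\quad f_{j-3},\quad\dots
\]
All its members other than $h$ are known to lie in $X$, and $X|_C\subseteq K$.

One of the given generators $x$ of $X$ is nonzero at $j+1$. It is short, because $f_1$ vanishes there when $j\ge2$. Scale it so that $x[j+1]=1$. Since $x^\tp f_j=0$, it has a second nonzero entry in $C$, and so at most one outside $C$. If $j=2$ and $x[2]=0$, exchange the names of agents $1$ and $2$ and rescale $f_1$ and $f_2$. This preserves their form, replaces $\mu$ by $\mu^{-1}$, and makes $x[1]=0$.

\emph{Case 1: $x$ is nonzero at an agent outside $C$.} Call that agent $j+2$. If $X=U$, then $x[1]=0$. For $j=2$ this follows from the exchange above. For $j\ge4$, if $x[1]\ne0$, then $x^\tp f_2=0$ would force a fourth nonzero entry, at agent $2$ or $3$. Hence $f_1$ does not occur in the expansion of $x|_C$ in the basis of $K$, whichever space $X$ is. Subtracting from $x$ the terms $f_i$ of this expansion leaves a vector of $X$ with zero sum, equal to $h$ plus a nonzero multiple of $e_{j+2}$. This vector is $f_{j+1}$, with $\mu_{j+1}\ne0$, and the chain grows.

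\emph{Case 2: $x$ is supported in $C$.} This case eventually occurs. Then $h\in X$, so $X|_C=K\subseteq X$. The restriction to $C$ of the other space is orthogonal to $K$, so it equals the span of $f_j,f_{j-2},\dots$. Thus $C$ is closed. Since $\mu,\dots,\mu+j-1$ are nonzero modulo $p$, we have $|C|=j+1\le p-\mu+1$.

If $\one^\tp f\ne0$, then $\mu\ne1$, which gives (i). If $\one^\tp f=0$, then $\mu=1$, and all vectors of $U$ and $V$ have zero sum. In particular $h$ does, so $j=p-1$. This number is even, and $V|_C$ is spanned by $f_2,f_4,\dots,f_{p-1}$. A nontrivial combination of these, with least index $i$ and greatest index $k$, is nonzero at $i-1$, $i$, and $k+1$. This gives (ii).
\end{proof}

Now assume that a protocol of size at most three achieves asynchronous averaging. Theorem \ref{thm:triangular}(ii) gives a triangular system in which $u_j$ and $v_j$ are supported in a set $S_j$ of at most three agents. Number it so that $v_i^\tp u_j=0$ for $i<j$. For $0\le t\le n-1$, let
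\[
U_t=\Span\{u_j:j>t\},\qquad V_t=\Span\{v_j:j\le t\}.
\]
These spaces are orthogonal and spanned by short vectors. Counting dimensions shows that
\begin{equation}\label{eq:dual}
U_t=\Z\cap V_t^\perp .
\end{equation}
Reversing the numbering and exchanging each $u_j$ with $v_j$ gives another such system, in which the roles of $U$ and $V$ are exchanged.

\begin{lemma}[\textbf{Absence of closed sets}]\label{lem:closed}
No set is closed for $(U_t,V_t)$, for any $t$.
\end{lemma}

\begin{proof}
Otherwise, choose a set $C$ of least cardinality that is closed at some time, and a maximal interval $[t_1,t_2]$ of times at which it is closed. At these times $U_t|_C$ and $V_t|_C$ are orthogonal complements consisting of zero-sum vectors, so both contain $\one|_C$. In particular, $0<t_1\le t_2<n-1$.

Write $u,v,S$ for $u_{t_2+1},v_{t_2+1},S_{t_2+1}$. The next step adds $v$ to $V_{t_2}$ and intersects $U_{t_2}$ with $v^\perp$. If $v$ were supported in $C$ or in its complement, then $C$ would remain closed. So $v$ is nonzero on both sets. Note that every vector of $U_{t_2}$ has zero sum on $C$ and on its complement separately.

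Suppose that $S\cap C=\{a\}$. Then $v[a]\ne0$ and $u[a]=0$. The vector $\one|_C-v[a]\,u$ lies in $U_{t_2+1}$ and is nonzero at $a$, so $u_j[a]\ne0$ for some $j>t_2+1$. This $u_j$ has at least two nonzero entries in $C$. It therefore has at most one outside $C$, and hence none. But then $v^\tp u_j=v[a]u_j[a]\ne0$, a contradiction.

Thus $|S\cap C|=2$, and $u$ is a vector of $U_{t_2}|_C$ with exactly two nonzero entries. By symmetry, $V_{t_1}|_C$ contains a vector with exactly two nonzero entries, and so does the larger space $V_{t_2}|_C$. The spaces $U_{t_2}|_C$ and $V_{t_2}|_C$ cover $C$ and are spanned by short vectors. Apply Lemma \ref{lem:chain}(ii) to them, with $f=u$. The resulting subset of $C$ is also closed for $(U_{t_2},V_{t_2})$, so it equals $C$ by minimality. Hence $V_{t_2}|_C$ has no vector with exactly two nonzero entries, a contradiction.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:size}]
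Suppose that $n>p$. Let $t$ be the last time at which $V_t$ does not cover every agent. Let $N$ be the set of covered agents and $O$ its complement. Write $v=v_{t+1}$ and $S=S_{t+1}$. Then $v$ is nonzero at every agent of $O$. So $|O|\le3<n$, and $N$ is nonempty.

Let $\Lambda=U_t|_N$. By \eqref{eq:dual}, $\Lambda$ is the orthogonal complement of $V_t$ in $\F^N$, because the sum of a vector can be corrected at an agent of $O$. In particular, $\one|_N\in\Lambda$. We use repeatedly that a vector orthogonal to $V_t$ cannot have exactly one nonzero entry in $N$.

Call two agents of $N$ \emph{parallel} if their coordinates are proportional as functions on $V_t$. This is an equivalence relation. Call $u_j$, with $j>t$, a \emph{link} if its sum over $N$ is nonzero. A link has exactly one nonzero entry in $O$ and exactly two in $N$, and the latter are at parallel agents.

\emph{Step 1: if $C\subseteq N$ satisfies $V_t|_C\subseteq V_t$, and every link vanishes on $N\setminus C$, then $C=N$.} Let $R=N\setminus C$, so that $V_t|_R\subseteq V_t$. For $j>t$, both $u_j|_C$ and $u_j|_R$ are orthogonal to $V_t$, so each is zero or has at least two nonzero entries. If $u_j|_R\ne0$, then $u_j|_C=0$ and $u_j$ is not a link. Hence $u_j|_R$ has zero sum, and it lies in $U_t$ by \eqref{eq:dual}. Moreover, $U_t|_R=\Lambda|_R$ is the orthogonal complement of $V_t|_R$ in $\F^R$. If $R$ were nonempty it would be closed, contrary to Lemma \ref{lem:closed}.

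\emph{Step 2: all links meet $N$ in a single parallel class.} Step 1 with $C=\emptyset$ shows that a link exists. Every link is nonzero at an agent of $S\cap N$. This is clear for $u_{t+1}$, and for the others it follows from orthogonality to $v$. Hence $S\cap N\ne\emptyset$ and $|O|\le2$. If $|S\cap N|=2$, then $|O|=1$. The zero-sum vector $u_{t+1}$ is then nonzero somewhere in $N$, hence at both agents of $S\cap N$, and these are parallel. So $S\cap N$ lies in one parallel class $P$, and every link vanishes on $N\setminus P$.

Each $v_i$ with $i\le t$ is either nonzero throughout $P$ or zero throughout $P$, and at least one is of the first kind. Therefore $|P|\in\{2,3\}$.

\emph{Step 3: the case $|P|=3$.} Each $v_i$ with $i\le t$ is supported in $P$ or vanishes on $P$. Step 1 gives $N=P$, so $n\le5$ and $p=3$. Some $v_i$ has three nonzero entries. Over $\F_3$ these entries are equal, because their sum is zero. Thus $v_i$ is constant on $S_i$ and $v_i^\tp u_i=0$, a contradiction.

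\emph{Step 4: the case $|P|=2$.} The restrictions of the links to $N$ are multiples of one vector $f$, with support $P$ and nonzero sum. The restrictions of the other $u_j$, with $j>t$, are short. Lemma \ref{lem:chain}(i), applied to $(\Lambda,V_t)$, and Step 1 give $|N|\le p-1$. Since $n>p$, we must have $|N|=p-1$ and $|O|=2$.

Write $S=\{a\}\cup O$. The vector $u_{t+1}$ vanishes on $N$, so every link is orthogonal to $v$, and consequently $v[a]\ne0$. Consider a vector $u_j$, with $j>t$, that is not a link and does not vanish on $N$. It has at least two nonzero entries in $N$ and zero sum on $O$, so it vanishes on $O$. Orthogonality to $v$ then gives $u_j[a]=0$.

Scale a link to a vector $\ell$ with $\ell[a]=1$, and write $O=\{o,o'\}$ with $\ell[o]\ne0$. We have shown that $\Lambda$ is spanned by $\ell|_N$ and by zero-sum vectors that vanish at $a$. In the expansion of $\one|_N$, the coefficient of $\ell|_N$ is therefore one. Hence $\ell|_N$ has sum $|N|=-1$, and $\ell[o]=1$. Finally,
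\[
0=v^\tp\ell=v[a]+v[o]=-v[o'] ,
\]
although $v$ is nonzero on all of $O$. This contradiction completes the proof.
\end{proof}

\end{document}
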